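# Optimal Distribution-Free Approximation of a Single Neuron under Distributional Shifts and Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting a single neuron in $\mathbb R^d$ with respect to the worst-case square loss over an $f$-divergence ball, with no assumptions on the covariates or the labels. For every divergence, we give a polynomial-time algorithm and an NP-hardness bound that are governed by the same function of the ambiguity set. The optimal approximation ratio is $d^{1\pm o(1)}$ without shift, $d^{1/2\pm o(1)}$ for $\chi^2$ balls, and $(1\pm o(1))(1+\ln d/\rho)$ for KL balls of radius $\rho$. On the unit ball, the optimal dimension-free errors in these three cases are $\mathrm{OPT}^{2/3}$, $\mathrm{OPT}^{4/5}$ and $\mathrm{OPT}\ln(1/\mathrm{OPT})/(2\rho)$. Distributional robustness thus makes this nonconvex problem easier to approximate. The algorithm handles every monotone Lipschitz activation, even an unknown one, and a single list of candidates serves all divergences and radii. The lower bounds hold for proper learning of a ReLU.

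## 1 Introduction

Given labeled examples from a reference distribution $p_0$ on $\mathbb R^d\times\mathbb R$ and a nondecreasing activation $\sigma$, learning a neuron means approximately minimizing
$$\mathbb E_{(x,y)\sim p_0}(\sigma(w\cdot x)-y)^2$$
over a ball of weight vectors $w$. When the labels are exact, fitting a sample is a convex feasibility problem. When they are adversarial, the best ReLU is NP-hard to approximate within an almost polynomial factor [MR18]. Under cryptographic assumptions, even improper learners cannot achieve a constant factor [DKMR22]. Constant-factor algorithms therefore assume well-behaved covariates [DGKKS20, WZDD23, WZDD25].

Li, Karmalkar, Diakonikolas and Diakonikolas [LKDD24] asked how adversarial shifts of $p_0$ affect this problem, and studied the question through distributionally robust optimization (DRO). They obtained a constant factor for small $\chi^2$ shifts, under margin and concentration conditions on the worst-case distribution. They left KL ambiguity and unknown activations open. Group shifts were later treated under similar conditions [CLKD26]. These conditions already make the unshifted problem tractable, so the effect of the shift itself on the complexity remained unknown. We ask:

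> *With no assumptions on the data, how well can the robust risk of a neuron be approximated in polynomial time, and how does the answer depend on the ambiguity set?*

We answer this question for $f$-divergence balls. An adversary who can magnify rare events pushes the objective toward the maximum residual, which is easy to minimize. Our results quantify this effect. Further related work is discussed in Appendix A.

### 1.1 Problem Setup

**Definition 1.1 (Hypotheses).** Let $\beta>0$ and $W\in(0,\infty]$. The class $\mathcal H$ consists of the functions $g(x)=\sigma(w\cdot x)$ with $\|w\|_2\le W$. The activation $\sigma$ is either one fixed nondecreasing $\beta$-Lipschitz function (*known activation*) or ranges over all such functions (*unknown activation*).

**Definition 1.2 (Loss, Risk, and OPT).** Let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous with $f(1)=0$, and let $\rho\ge0$. A random variable $h\ge0$ is an *admissible density* if $\mathbb Eh=1$ and $\mathbb Ef(h)\le\rho$. For a random variable $Z\ge0$, let
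$$\mathcal R(Z)=\sup\{\mathbb E[hZ]: h\text{ admissible}\}.$$
For $(x,y)\sim p_0$, set $\ell_g=(g(x)-y)^2$, $R(g)=\mathcal R(\ell_g)$ and $\mathrm{OPT}=\inf_{g\in\mathcal H}R(g)$.

The KL ball is $\mathbb E[h\ln h]\le\rho$, and the total variation ball is $\frac12\mathbb E|h-1|\le\rho$. The Rényi ball of order $\alpha\in(1,\infty]$ and radius $\rho$ is $(\mathbb Eh^\alpha)^{1/\alpha}\le e^{\theta\rho}$, where $\theta=1-1/\alpha$. It is an $f$-divergence ball with a reparametrized radius. Order $2$ gives $\chi^2$ balls, order $\infty$ gives the conditional value at risk (CVaR), and we regard KL as order $1$.

The formulation in [LKDD24] penalizes the divergence. Its worst-case distribution $p^*$ is also worst-case in the ball of radius $\chi^2(p^*,p_0)$, so its benchmark is at least our OPT at that radius.

**Empirical Version.** In the main text, $p_0$ is uniform on $N\ge2$ given examples. Appendix C treats learning from samples.

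**Problem 1.3.** Given examples $(x_i,y_i)_{i=1}^N$ and $\epsilon\in(0,1)$, output $\hat g\in\mathcal H$ with $R(\hat g)\le C\cdot\mathrm{OPT}+\epsilon$, for a ratio $C$ that is as small as possible.

### 1.2 Main Result

Let $\varphi(t)=\mathcal R(\mathrm{Bernoulli}(t))$ be the largest probability that the adversary can give to an event of reference probability $t$. Define
$$\Lambda(K,\mu)=\sup_{t\in[\mu,1],\,t>0}\ \frac{\varphi(t)}{\varphi(t/K)}.$$

**Theorem 1.4 (Main Theorem, Informal).** For every $f$ and $\rho$, Problem 1.3 can be solved in polynomial time with ratio $O(\Lambda(d,N^{-4}))$. For all constants $\eta,c>0$, the ratio $(1-\eta)\Lambda(d^{1-\eta},d^{-c})$ is NP-hard to achieve, already for a ReLU and $N=\mathrm{poly}(d)$. For the standard divergences at a fixed radius $\rho>0$, the optimal guarantees are as follows.

| Ambiguity set | Ratio on arbitrary data | Dimension-free error when $\beta,W,\Vert x_i\Vert_2\le1$ |
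|---|---|---|
| None, or CVaR | $d$ | $\mathrm{OPT}^{2/3}$ |
| Rényi of order $\alpha>1$ | $d^{1-1/\alpha}$ | $\mathrm{OPT}^{2\alpha/(3\alpha-1)}$ |
| $\chi^2$ | $\sqrt d$ | $\mathrm{OPT}^{4/5}$ |
| KL | $1+\ln d/\rho$ | $\mathrm{OPT}\ln(1/\mathrm{OPT})/(2\rho)$ |
| Total variation, $\rho<1$ | $1/\rho$ | $\mathrm{OPT}/\rho$ |

The ratios refer to $d\to\infty$ and the errors to $\mathrm{OPT}\to0$. The first three rows are attained up to constant factors, and improving an exponent is NP-hard. The last two rows are attained up to a factor $1+\eta$, and improving them by a factor $1-\eta$ is NP-hard.

For all Rényi orders, the cost of efficient computation can also be expressed as extra radius. In polynomial time one can match, up to $1+\eta$, the optimum at radius $\rho+\ln d+O(1)$. Doing so at radius $\rho+(1-\eta)\ln d$ with a factor close to $1$ is NP-hard. In particular, KL balls of radius at least $(\ln d)/\eta$ admit a $(1+O(\eta))$-approximation on arbitrary data.

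The lower bounds concern algorithms that output a neuron. The upper bounds complement the constant factor of [LKDD24], which is stronger when its assumptions hold.

### 1.3 Technical Overview

The proof has three components.

**Matching Sorted Residuals.** We compute a polynomial-size list with the following property. For every hypothesis $g$, some member has its $i$th largest residual essentially bounded by the $\lceil i/K\rceil$th largest residual of $g$, for all $i$ at once, with $K=O(d)$. Meeting prescribed tolerances is a convex problem, and infeasibility is witnessed by $O(d)$ examples. We use these witnesses as cutting planes for a linear program that assigns tolerances to examples.

**The Cost of Inflating a Tail.** The list reduces the analysis to one question: how much can $\mathcal R$ grow when all tail probabilities are multiplied by $K$? An $f$-divergence ball imposes only two moment constraints on the density, so its extreme cases take at most three values. It follows that indicator losses are the worst case up to a constant, which explains the function $\Lambda$.

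**A Gap Problem for All Divergences.** We show that it is hard to distinguish data on which a ReLU errs on a $d^{-1+o(1)}$ fraction of examples from data on which no ReLU substantially beats the zero predictor. The weights encode local distributions over linear hashes of a satisfying assignment. If every hash is concentrated on few values, a lossless expander lets us decode an assignment. Recursion then amplifies the gap to nearly the full dimension.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$. The residuals of $g$ are $r_i(g)=|g(x_i)-y_i|$. Their mean is $\bar r(g)$, and $r_{(i)}(g)$ is the $i$th largest. The number $S>0$ is an upper bound on all $\|x_i\|_2$.

For $K\ge1$, the *inflation* $Z^{[K]}$ of $Z\ge0$ is defined by
$$\Pr[Z^{[K]}>s]=\min\{1,K\Pr[Z>s]\}.$$
Let $\Gamma(K)$ be the supremum of $\mathcal R(Z^{[K]})/\mathcal R(Z)$ over bounded nonzero $Z\ge0$.

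### 2.1 Computational Assumptions

All inputs are rational. For a known activation, we assume that given $y$, $\tau\ge0$ and $\gamma>0$, we can compute in polynomial time a closed rational interval $I$, possibly empty or unbounded, with
$$\{z:|\sigma(z)-y|\le\tau\}\subseteq I\subseteq\{z:|\sigma(z)-y|\le\tau+\gamma/2\}.\tag{1}$$
This holds for the ReLU, leaky ReLU, ELU, SoftPlus and sigmoid. We also assume that $\mathcal R$ can be evaluated on a given finite distribution to any desired accuracy in polynomial time. For the divergences in the table, this is an explicit convex program.

### 2.2 Auxiliary Facts

**Fact 2.1.** The functional $\mathcal R$ depends only on the law of its argument. It is monotone in stochastic order, subadditive and positively homogeneous, and $\mathbb EZ\le\mathcal R(Z)\le\operatorname{ess\,sup}Z$. The map $r\mapsto\mathcal R(r^2)^{1/2}$ satisfies the triangle inequality. For an event $A$ of probability $t>0$,
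$$\mathcal R(Z)\ge\varphi(t)\,\mathbb E[Z\mid A].\tag{2}$$
In particular, $\varphi(ct)\ge c\varphi(t)$ for $c\in[0,1]$.

*Proof.* By Jensen's inequality, conditional expectations of admissible densities are admissible. So $h$ may be taken to be a function of $Z$, which gives the first claim. Monotonicity follows by coupling, and the remaining properties pass from expectations to their supremum. For (2), use densities that are constant on $A$ and on its complement. ∎

The next two lemmas are proved in Appendix B.

**Lemma 2.2 (Cost of Inflation).** We have $\Gamma(K)\le3\Lambda(K,0)$. If $Z$ is defined on $N\ge2$ equally likely points and $K$ is an integer, then $\mathcal R(Z^{[K]})\le4\Lambda(K,N^{-4})\mathcal R(Z)$.

**Lemma 2.3 (Standard Divergences).**

1. For every Rényi order $\alpha\in[1,\infty]$, $\mathcal R_\rho(Z^{[K]})\le\mathcal R_{\rho+\ln K}(Z)$, where the subscript is the radius.
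2. For $\alpha>1$, $\Gamma(K)\le K^\theta/(1-e^{-\theta\rho})$ and $\varphi(t)\le(e^\rho t)^\theta$.
3. For KL, $\Gamma(K)\le1+\ln K/\rho$. Also $\varphi(t)\le(1+a)\rho/\ln(a\rho/t)$ whenever $a>0$ and $t<a\rho$.
4. For total variation with $\rho\le1$, $\Gamma(K)\le1/\rho$ and $\varphi(t)\le t+\rho$. Without shift, $\Gamma(K)\le K$ and $\varphi(t)=t$.

## 3 Algorithm and Analysis

For $\gamma\in[0,1]$, let
$$K(\gamma)=4\min\{d+1,\ \lceil4\beta WS/\gamma\rceil\},\qquad\text{so that } K(0)=4(d+1).$$
Let $k=\lfloor\log_2N\rfloor$. Fix a hypothesis $g_0$ with weight vector $0$, and let $Y$ be its largest residual.

> **Algorithm 1.** Input: examples, $\eta\in(0,1/2]$ and $\epsilon\in(0,1)$.
>
> 1. Start with the list $\mathcal L=\{g_0\}$.
> 2. Let $\gamma$ range over $1,\frac12,\frac14,\dots$, ending with the first value that is at most $\sqrt{\eta\epsilon}/4$.
> 3. For each $\gamma$, enumerate the sequences $\tau_0\ge\dots\ge\tau_k$ in the grid $\{\gamma(1+\eta)^a:a=0,1,\dots\}$ with $\tau_0\le\gamma+2NY/\eta$ and $\tau_0/\tau_k\le2N/\eta$.
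> 4. For each sequence, run the procedure of Lemma 3.3 and add its output, if any, to $\mathcal L$.
> 5. Evaluate every risk to accuracy $\epsilon/4$, and return the best member of $\mathcal L$.

Only the last step depends on the ambiguity set.

**Theorem 3.1 (Main Theorem).** Algorithm 1 is deterministic and runs in time $N^{O(\log(1/\eta))}$ times a polynomial in the input length and $\log(1/\epsilon)$. For all $g\in\mathcal H$ and $\gamma\in[0,1]$, its output satisfies
$$R(\hat g)\le(1+O(\eta))\,\mathcal R\big(\ell_g^{[K(\gamma)]}\big)+24\gamma^2/\eta+\epsilon.\tag{3}$$
Consequently, it attains all upper bounds in Theorem 1.4. For every Rényi order, it also gives $R_\rho(\hat g)\le(1+O(\eta))\mathrm{OPT}_{\rho+\ln(4d+4)}+\epsilon$.

**Organization.** Lemma 3.2 handles one tolerance per example. Lemma 3.3 handles prescribed numbers of large residuals, without knowing where they occur. Section 3.3 derives the sorted-residual guarantee and the theorem. In both lemmas, $\gamma>0$ is fixed and $K=K(\gamma)$.

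### 3.1 Fitting or Refuting Tolerances

**Lemma 3.2.** Given tolerances $t_1,\dots,t_N\ge0$, one can compute in polynomial time either

(i) a hypothesis $g\in\mathcal H$ with $r_i(g)\le t_i+\gamma$ for all $i$, or

(ii) a probability vector $\pi$ on $[N]$ such that $\pi\{i:r_i(g)>t_i\}\ge2/K$ for every $g\in\mathcal H$.

*Proof.* Put $\gamma'=\gamma/(2\beta)$. We construct inequalities $a_c\cdot w\ge b_c$ with $\|a_c\|_2\le S$, each attached to one or two examples, with two properties.

- (A) If the weight vector of $g$ violates inequality $c$, then $r_i(g)>t_i$ for an example $i$ attached to $c$.
- (B) Any $w$ with $\|w\|_2\le W$ and $a_c\cdot w\ge b_c-\gamma'$ for all $c$ yields outcome (i).

For a known activation, compute intervals $I_i$ from (1) with $y=y_i$ and $\tau=t_i$. If some $I_i$ is empty, return the point mass at $i$. Otherwise, use the inequalities expressing $w\cdot x_i\in I_i$. Properties (A) and (B) follow from (1) and Lipschitzness.

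For an unknown activation, include for each pair with $y_i-t_i>y_j+t_j$ the inequality
$$w\cdot\frac{x_i-x_j}{2}\ge\frac{y_i-t_i-y_j-t_j}{2\beta}.$$
Every nondecreasing $\beta$-Lipschitz fit that meets both tolerances satisfies it, which proves (A). For (B), put $z_i=w\cdot x_i$ and
$$\sigma(z)=\max_i\{y_i-t_i-\beta(z_i-z)_+\}.$$
This function is nondecreasing and $\beta$-Lipschitz, and $\sigma(z_j)\ge y_j-t_j$. The relaxed inequalities give $\sigma(z_j)\le y_j+t_j+\gamma$.

Now minimize $\|w\|_2^2$ subject to the relaxed inequalities. Convex quadratic programs can be solved exactly in polynomial time [KTK79]. If the minimum is at most $W^2$, we obtain (i).

Otherwise, we obtain a probability vector $\lambda$ with at most $d+1$ nonzero entries such that
$$\sum_c\lambda_c(b_c-a_c\cdot w)>\gamma'\qquad\text{whenever }\|w\|_2\le W.\tag{4}$$
If the relaxed system is infeasible, $\lambda$ is a basic Farkas certificate. If its minimizer $w^\circ$ has norm above $W$, the optimality conditions write $w^\circ$ as a nonnegative combination of at most $d$ tight vectors $a_c$. The same combination of the numbers $b_c-\gamma'-a_c\cdot w$ equals $\|w^\circ\|_2^2-w^\circ\cdot w>0$, and we normalize it.

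By (4), every $w$ in the ball violates an inequality in the support of $\lambda$. So the uniform distribution on this support gives the violated inequalities mass at least $1/(d+1)$.

There is also a distribution that gives them mass at least $\min\{1,\gamma/(4\beta WS)\}$. If some $b_c>WS$, use the point mass at $c$. Otherwise $b_c-a_c\cdot w\le2WS$ for all $c$, and (4) shows that $\lambda$ works.

Choose the better distribution, which gives mass at least $4/K$. Divide the mass of each inequality equally among its attached examples. Property (A) then gives (ii). ∎

### 3.2 Meeting Prescribed Tail Counts

**Lemma 3.3.** There is a polynomial-time procedure that takes $\tau_0\ge\dots\ge\tau_k\ge0$ and has the following guarantee. If some $g\in\mathcal H$ satisfies $|\{i:r_i(g)>\tau_j\}|\le2^j-1$ for all $j$, then it returns $g'\in\mathcal H$ with
$$|\{i:r_i(g')>\tau_j+\gamma\}|\le\tfrac K2(2^j-1)\qquad\text{for all }j.$$

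*Proof.* Consider variables $v_{ij}\in[0,1]$ subject to the budgets $\sum_iv_{ij}\le2^j-1$ for $0\le j\le k$. Given such a point $v$, let $j(i)$ be the largest $j$ with $v_{ij}<2/K$. It exists because $v_{i0}=0$. Apply Lemma 3.2 with $t_i=\tau_{j(i)}$.

Suppose the outcome is a hypothesis $g'$. If $r_i(g')>\tau_j+\gamma$, then $j>j(i)$, and hence $v_{ij}\ge2/K$. The $j$th budget gives the required count, so we stop and return $g'$.

Suppose instead that the outcome is a vector $\pi$. Then $v$ violates the linear inequality
$$\sum_i\pi_i\,v_{i,j(i)}\ge2/K.\tag{5}$$
The point $v^g_{ij}=\mathbf 1\{r_i(g)>\tau_j\}$ satisfies (5) and the budgets.

Inequality (5) depends only on the indices $(j(i))_i$, so these inequalities form a finite family of polynomial bit length. Run the ellipsoid method on the polytope defined by this family, the budgets and the box constraints. Each query yields a violated inequality or the desired $g'$. After polynomially many violated inequalities, the method certifies that the polytope is empty [GLS88], and we return nothing. This cannot happen when $g$ exists, since the polytope contains $v^g$. ∎

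### 3.3 Proof of Main Theorem

**Proposition 3.4 (Sorted Residuals).** For each $\gamma$ used by Algorithm 1 and each $g\in\mathcal H$, some $g'\in\mathcal L$ satisfies
$$r_{(i)}(g')\le(1+\eta)\,r_{(\lceil i/K(\gamma)\rceil)}(g)+2\eta\,\bar r(g)+2\gamma\qquad\text{for all }i\in[N].\tag{6}$$

*Proof.* Write $K=K(\gamma)$. If $\eta\bar r(g)\ge Y$, take $g'=g_0$.

Otherwise, let $\tau_j$ be the smallest grid point that is at least $\max\{r_{(2^j)}(g),\eta\bar r(g)\}$. Since $r_{(1)}(g)\le N\bar r(g)\le NY/\eta$, this sequence is enumerated. The hypothesis $g$ meets the condition of Lemma 3.3. Let $g'$ be the output.

Given $i$, take the largest $j\ge0$ with $\frac K2(2^j-1)<i$. Then $2^j\le N$, so $j\le k$, and $r_{(i)}(g')\le\tau_j+\gamma$. Maximality of $j$ gives $i<K2^j$, so $\lceil i/K\rceil\le2^j$. Finally, $\tau_j\le(1+\eta)r_{(2^j)}(g)+2\eta\bar r(g)+\gamma$. ∎

*Proof of Theorem 3.1.* For each $\gamma$, there are $O(\eta^{-1}\log(2+NY/(\eta\gamma)))$ choices of $\tau_0$. The other terms form a monotone sequence among $a=O(\eta^{-1}\log(N/\eta))$ grid points. The number of such sequences is at most
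$$\binom{a+k}{k}\le(e(1+a/k))^k=N^{O(\log(1/\eta))}.$$
This proves the running time.

Given $\gamma\in[0,1]$, let $\tilde\gamma\ge\gamma$ be the smallest value used by the algorithm that is at least $\gamma$. Then $K(\tilde\gamma)\le K(\gamma)$ and $\tilde\gamma\le\max\{2\gamma,\sqrt{\eta\epsilon}/4\}$. For uniform $i\in[N]$ and integer $K$, the variable $r_{(\lceil i/K\rceil)}(g)^2$ has the law of $\ell_g^{[K]}$. Also $\bar r(g)^2\le\mathcal R(\ell_g^{[K]})$. So (6) and Fact 2.1 give a member $g'\in\mathcal L$ with
$$R(g')^{1/2}\le(1+3\eta)\,\mathcal R\big(\ell_g^{[K(\gamma)]}\big)^{1/2}+2\tilde\gamma.$$
Square this using $(u+v)^2\le(1+\eta)u^2+(1+1/\eta)v^2$. Adding the selection error $\epsilon/2$ proves (3).

For the ratios, take $\gamma=0$. Fact 2.1 gives $\Lambda(4d+4,\mu)\le8\Lambda(d,\mu)$, so Lemma 2.2 yields the general bound. Lemma 2.3 yields the ratios in the table and the statement about radii.

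For the dimension-free errors, suppose $\beta WS\le1$ and $\mathrm{OPT}\le1$. Then $K(\gamma)\le20/\gamma$, so
$$R(\hat g)\le(1+O(\eta))\,\Gamma(20/\gamma)\,\mathrm{OPT}+24\gamma^2/\eta+\epsilon.$$
When $\Gamma(K)=O(K^\theta)$, the choice $\gamma=\mathrm{OPT}^{1/(2+\theta)}$ gives $O(\mathrm{OPT}^{2/(2+\theta)})+\epsilon$. For KL, the choice $\gamma=\eta\sqrt{\mathrm{OPT}}$ gives
$$(1+O(\eta))\Big(1+\frac{\frac12\ln(1/\mathrm{OPT})+\ln(20/\eta)}{\rho}\Big)\mathrm{OPT}+\epsilon.$$
The total variation ratio is already dimension-free. ∎

## 4 Matching Hardness

In this section, the activation is the ReLU and $\mathrm{err}(w)$ is the mean square loss of $w$. All lower bounds follow from one gap problem.

**Theorem 4.1 (Gap Problem).** For every constant $\kappa>0$, the following is NP-hard under deterministic reductions. Given $\mathrm{poly}(d)$ examples in the unit ball of $\mathbb R^d$ with labels in $\{0,1/d\}$, distinguish between two cases.

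- **Yes:** some $w$ with $\|w\|_2\le1$ has loss at most $d^{-2}$ on every example, and loss zero on all but a $d^{-1+\kappa}$ fraction.
- **No:** every $w\in\mathbb R^d$ has $\mathrm{err}(w)\ge(1-\kappa)d^{-2}$.

**Theorem 4.2 (Hardness).** Fix $\eta\in(0,1)$ and $c>0$, and let $W=S=1$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm with running time polynomial in the input length and $1/\epsilon$ outputs a ReLU neuron, of any norm, with one of the following guarantees.

1. Risk at most $(1-\eta)\Lambda(d^{1-\eta},d^{-c})\,\mathrm{OPT}+\epsilon$. Here $f$ and $\rho$ are arbitrary and may depend on $d$.
2. An improvement of an exponent in the first three rows of the table by $\eta$, or of an entry in the last two rows by a factor $1-\eta$.
3. Risk at most $(1+\eta/2)\mathrm{OPT}_{\rho+(1-\eta)\ln d}+\epsilon$, for a fixed Rényi order and a fixed radius $\rho$.

We reduce from 3SAT. Notation in Sections 4.1 and 4.2 is local to the reduction. We may assume that $\kappa$ is small and $1/\kappa$ is an integer.

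### 4.1 Decoding Concentrated Local Distributions

Let $m\ge2$ be a constant, chosen later. Let $n$ be a power of two that is at least the number of variables and of clauses, and is large in terms of $m$ and $\kappa$. Set
$$q=n^{m+7},\quad\Sigma=\mathbb F_q^m,\quad Q=|\Sigma|,\quad P=n^{m^2},\quad L=P/4,\quad\delta=n^{-5},\quad J=3nq.$$

**Fact 4.3 ([GUV09, Theorem 3.3]).** Let $E$ be irreducible of degree $n$ over $\mathbb F_q$, and let $b\ge2$ be an integer. For a polynomial $x$ of degree less than $n$ and $j\in\mathbb F_q$, let $H_j(x)=\big((x^{b^i}\bmod E)(j)\big)_{i=0}^{m-1}$. Every set $A$ of at most $b^m$ such polynomials satisfies
$$\sum_j|H_j(A)|\ge\big(q-(n-1)(b-1)m\big)|A|.$$

Take $b=n^m$ and view $x\in\mathbb F_2^n$ as a coefficient vector. The polynomial $E$ can be found deterministically in polynomial time [Sho90]. Since $b$ and $q$ are powers of two, each $H_j$ is additive, as observed in [Che09]. For uniform $j$, we have
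$$\mathbb E_j|H_j(A)|\ge(1-\delta)|A|\qquad\text{whenever }|A|\le4L.\tag{7}$$

**Lemma 4.4.** Let $X$ be a random vector in $\mathbb F_2^n$, and let $S_j\subseteq\Sigma$ be sets of size at most $L$. If $\mathbb E_j\Pr[H_j(X)\notin S_j]\le e$, then there are maps $D_j:\Sigma\to\mathbb F_2^n$ with
$$\mathbb E_j\Pr[D_j(H_j(X))\ne X]\le2e+\delta.$$

*Proof.* Let $A$ be the set of $x$ with $H_j(x)\in S_j$ for at least half of the $j$. Markov's inequality gives $\Pr[X\notin A]\le2e$. A subset $A'\subseteq A$ of size $4L$ would have $\mathbb E_j|H_j(A')|\le L+2L$, contradicting (7). So $|A|<4L$.

Order $A$ by nonincreasing probabilities $p_1\ge p_2\ge\cdots$, and set $p_{|A|+1}=0$. Let $D_j(a)$ be the first element of $A$ with hash $a$, or $0$ if there is none. Among the first $i$ elements, the number decoded correctly is the number of distinct hashes. By (7), the mean number of failures among them is at most $\delta i$. Summation by parts bounds the failure probability within $A$ by $\sum_i(p_i-p_{i+1})\delta i\le\delta$. ∎

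We now define a constraint system. It has a bit $B_i$ for each $i\in[n]$. It also has a variable $Z_{I,j}\in\Sigma$ for each dyadic interval $I\subseteq[n]$ and each $j\in\mathbb F_q$. The constraints are:

- the clauses of the formula, on the bits;
- $Z_{\{i\},j}=H_j(B_i\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector;
- $Z_{I,j}=Z_{I',j}+Z_{I'',j}$, where $I'$ and $I''$ are the halves of $I$.

There are at most $J$ variables and at most $J$ constraints. Every satisfying assignment of the formula extends to a solution of this system.

A *cell* is the indicator that at most five specified variables take specified values. Let $V$ be the real span of the cells. It contains the constant $1$, the number $\mathrm{Viol}$ of violated constraints, and the counts
$$s_a=\sum_{I,j}\mathbf 1\{Z_{I,j}=a\},\qquad a\in\Sigma.$$
A *local distribution* is a linear functional $\tilde{\mathbb E}$ on $V$ that is nonnegative on cells and has $\tilde{\mathbb E}1=1$. It gives every set of at most five variables a joint distribution, and these agree on overlaps.

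**Lemma 4.5.** Suppose the formula is unsatisfiable, and let $\tilde{\mathbb E}$ be a local distribution with $\tilde{\mathbb E}\,\mathrm{Viol}\le\delta$. Then some $Z_{I,j}$ has more than $L$ values of probability at least $\delta/Q$.

*Proof.* Suppose not. Then each $Z_{I,j}$ lies in a set $S_{I,j}$ of size at most $L$, except with probability $\delta$. Each constraint also fails with probability at most $\delta$.

For $|I|=2^s$, we construct a vector $X_I\in\mathbb F_2^n$ that is supported on $I$ and is a function of a *single* variable of the system. With $e_s=(2\cdot8^s-1)\delta$, it will satisfy
$$\mathbb E_j\Pr[H_j(X_I)\ne Z_{I,j}]\le e_s,\qquad\Pr[(X_I)_i\ne B_i]\le e_s\quad(i\in I).\tag{8}$$
For $I=\{i\}$, take $X_I=B_i\mathbf e_i$.

Suppose (8) holds with error $e$ for the halves $I'$ and $I''$ of $I$. The sum $X'=X_{I'}+X_{I''}$ is a function of two variables. Take a union bound in the joint distribution of these two variables and $Z_{I',j},Z_{I'',j},Z_{I,j}$. By additivity of $H_j$,
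$$\mathbb E_j\Pr[H_j(X')\ne Z_{I,j}]\le2e+\delta.\tag{9}$$
Hence $\mathbb E_j\Pr[H_j(X')\notin S_{I,j}]\le2e+2\delta$. Lemma 4.4 supplies decoders with mean error at most $4e+5\delta$. Combining this with (9), some index $j^*$ satisfies
$$\Pr[D_{j^*}(Z_{I,j^*})\ne X']\le6e+6\delta.$$
Let $X_I$ be $D_{j^*}(Z_{I,j^*})$ with its coordinates outside $I$ set to zero. Union bounds, each involving at most four variables, give the two errors in (8) as at most $8e+7\delta$ and $7e+6\delta$. Since $e_{s+1}=8e_s+7\delta$, the induction is complete.

At the root, the error is at most $2n^3\delta$. For each clause, consider its three bits together with the variable that determines $X_{[n]}$. This shows that $X_{[n]}$ violates the clause with probability at most $\delta+6n^3\delta$. All these events depend on the same single variable, so we may take a union bound over the clauses. The total is at most $7n^4\delta<1$. Hence some value of $X_{[n]}$ satisfies the formula, a contradiction. ∎

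We need a version that tolerates small violations. Put $\zeta=\delta/(2JQ^5)$.

**Corollary 4.6.** Suppose the formula is unsatisfiable. Let $F$ be a linear functional on $V$ with $F[1]=\mu>0$, with $F[\mathrm{Viol}]\le\zeta\mu$, and with value at least $-\zeta\mu$ on every cell. Then $F[s_a]\ge\delta\mu/(2Q)$ for more than $L$ symbols $a$.

*Proof.* Normalize to $\mu=1$ and put $\omega=\zeta Q^5=\delta/(2J)$. Let $\mathbb U$ be expectation under a uniform assignment, which gives each cell mass at least $Q^{-5}$. Then $\tilde{\mathbb E}=(F+\omega\mathbb U)/(1+\omega)$ is a local distribution, and $\tilde{\mathbb E}\,\mathrm{Viol}\le\zeta+\omega J\le\delta$. By Lemma 4.5, $\tilde{\mathbb E}s_a\ge\delta/Q$ for more than $L$ symbols. For each of them, $F[s_a]\ge\delta/Q-\omega J/Q=\delta/(2Q)$. ∎

### 4.2 Proof of Theorem 4.1

Constants in exponents written as $O(1)$ are absolute. In particular, they do not depend on $m$ or $\kappa$. Note that $Q\le P^8$, $J^m\le P^{10}$ and $Q^m=P^{m+7}$.

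**Weights.** The cells that prescribe only nonzero values, including the constant $1$, form a basis of $V$. We represent a functional by its values on this basis. There are $P^{O(1)}$ cells. Each cell, each $s_a$ and $\mathrm{Viol}$ has a coefficient vector of $\ell_1$-norm $P^{O(1)}$ in this basis.

Consider the tree whose nodes are the strings $\pi$ over $\Sigma$ of length at most $m$. The weight vector $w$ consists of one functional $F_\pi$ for each internal node, so it has $P^{m+O(1)}$ coordinates. Define linear forms in $w$ by
$$u_\varnothing=F_\varnothing[1],\qquad u_{\pi a}=F_\pi[s_a].$$
The *checks* at an internal node $\pi$ are the linear forms
$$F_\pi[\mathrm{Viol}],\qquad u_\pi-F_\pi[1],\qquad-F_\pi[\chi]\ \text{ for each cell }\chi.$$
Let $C=P^{O(1)}$ be their number. Set
$$\lambda=\frac LQ,\quad r=\Big\lceil\frac{2}{\kappa\lambda^m}\Big\rceil,\quad\nu=\frac\kappa r,\quad\vartheta=\Big(\frac{\delta}{4Q}\Big)^m,\quad\xi=\frac{\kappa\zeta\vartheta}{rJ},\quad M=\Big\lceil\frac{mC}{\kappa\nu\xi}\Big\rceil.$$
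Since $\lambda^{-m}=4^mP^7$, we have $r\le P^9\le Q^m$. Both $1/\vartheta$ and $M$ are $P^{m+O(1)}$.

**Examples.** We identify a covariate $x$ with the linear form $w\mapsto w\cdot x$. Identify the leaves with the field of size $Q^m$, and fix distinct field elements $z_1,\dots,z_r$. A random example is one of two kinds.

- With probability $\kappa$, it is a *check example*. Choose a uniform depth in $\{0,\dots,m-1\}$, a uniform node at that depth, and a uniform check at that node. The covariate is $M$ times the check, and the label is $0$.
- With probability $1-\kappa$, it is a *test example*. Choose uniform field elements $a$ and $a'$. The label is $1$, and the covariate is
$$T=u_\varnothing-\vartheta^{-1}\sum_{l=1}^ru_{a+a'z_l}.$$

This distribution is uniform on a multiset of polynomial size. Every covariate has norm at most $P^{m+O(1)}$.

**Completeness.** Let $z^*$ be a solution of the constraint system. Put $u_\varnothing=1$, and recursively let $F_\pi$ be $u_\pi$ times evaluation at $z^*$. All checks are nonpositive, so check examples have loss zero.

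The numbers $u_{\pi a}=u_\pi s_a(z^*)$ are nonnegative integers, and those at depth $i$ sum to at most $J^i$. Hence $\|w\|_2\le P^{O(1)}$, and at most $J^m$ leaves are nonzero. A test that meets no nonzero leaf has $T=1$ and loss zero. Every other test has $T\le0$ and loss one. The fraction of such tests is at most $rJ^m/Q^m\le P^{-m+O(1)}$.

**Soundness.** Suppose the formula is unsatisfiable, and fix any $w$. Call an internal node *faulty* if one of its checks exceeds $\xi$. If more than a $\nu$ fraction of the nodes at some depth are faulty, the check examples contribute at least $\kappa\nu M^2\xi^2/(mC)\ge1$ to the mean loss. So assume that this does not happen.

The $r$ leaves of a test are uniform and pairwise independent. With probability at least $1-r\nu=1-\kappa$, none has a faulty parent. Call such a test *clean*. Each leaf $\pi$ of a clean test has $u_\pi\ge-J\xi$, and $\vartheta^{-1}rJ\xi\le\kappa$. If $u_\varnothing<\kappa$, it follows that $T\le2\kappa$ on every clean test.

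Now suppose $u_\varnothing\ge\kappa$. Call a node $\pi$ of depth $i$ *active* if $u_\pi\ge(\delta/(4Q))^iu_\varnothing$. An active internal node has $u_\pi\ge\kappa\vartheta\ge2\xi/\zeta$. If it is not faulty, then
$$F_\pi[1]\ge u_\pi-\xi\ge u_\pi/2\ge\xi/\zeta.$$
Corollary 4.6 therefore gives it more than $L$ active children.

The fraction $\alpha_i$ of active nodes at depth $i$ thus satisfies $\alpha_0=1$ and $\alpha_{i+1}\ge\lambda(\alpha_i-\nu)$. Since $\lambda\le1/2$, we get $\alpha_m\ge\lambda^m-\nu\ge\lambda^m/2$. By Chebyshev's inequality, a test meets no active leaf with probability at most $1/(r\alpha_m)\le\kappa$. On a clean test with an active leaf,
$$T\le u_\varnothing-\vartheta^{-1}(\vartheta u_\varnothing-rJ\xi)\le\kappa.$$

In both cases, $T\le2\kappa$ on at least a $1-2\kappa$ fraction of the tests. So the mean loss is at least $(1-\kappa)(1-2\kappa)^3\ge1-7\kappa$.

**Normalization.** There is an absolute integer $C_0$ such that:

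- the number of coordinates and all covariate norms are at most $P^{m+C_0}$;
- the vector from the completeness case has norm at most $P^{C_0}$;
- that vector errs on at most a $P^{C_0-m}$ fraction of the examples.

Put $d=P^{m+2C_0}$. Divide the covariates by $P^{m+C_0}$, the weights by $P^{C_0}$ and the labels by $d$, and pad with zeros to dimension $d$. Homogeneity of the ReLU divides every loss by $d^2$. For $m\ge3C_0/\kappa$, we have $P^{C_0-m}\le d^{-1+\kappa}$. Running the construction with $\kappa/7$ in place of $\kappa$ proves the theorem. ∎

### 4.3 Proof of Theorem 4.2

Apply Theorem 4.1 with $\kappa$ much smaller than $\eta$, and put $K=d^{1-\kappa}$. It suffices to find, in the Yes case, a vector with $\mathrm{err}(w)<(1-\kappa)d^{-2}$. This condition can be checked, and it is impossible in the No case.

Dilute the instance with copies of the example $(0,0)$, so that the original examples have total mass $t$. The added examples have loss zero for every $w$. By Fact 2.1, in the Yes case,
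$$\mathrm{OPT}\le\varphi(t/K)\,d^{-2}\qquad\text{and}\qquad R(w)\ge\varphi(t)\,\mathrm{err}(w)\ \text{ for all }w,\tag{10}$$
where $\mathrm{err}$ refers to the original instance.

*Part 1.* Let $\Lambda=\Lambda(K,d^{-c})\ge\Lambda(d^{1-\eta},d^{-c})$. Choose $t^*\ge d^{-c}$ that attains this supremum within a factor $1-\kappa$. Round it down to a multiple $t$ of $1/\lceil d^c/\kappa\rceil$. Then $t\ge(1-\kappa)t^*$, so Fact 2.1 gives $\varphi(t)/\varphi(t/K)\ge(1-\kappa)^2\Lambda$.

Run the algorithm with $\epsilon=\kappa t/d^2\le\kappa\varphi(t)/d^2$. By (10), its output satisfies
$$d^2\,\mathrm{err}(w)\le\frac{1-\eta}{(1-\kappa)^2}+\kappa<1-\kappa.$$
We need not know $t$, because we can try all of its polynomially many values.

*Part 2.* Take $t=1$ and $\epsilon=\kappa/d^2$. Then $\mathrm{err}(w)\le R(w)$, and Lemma 2.3 bounds OPT in (10).

- In the first three rows, $\mathrm{OPT}=O(d^{-2-\theta(1-\kappa)})$, with $\theta=1$ in the first row. Both $O(d^{\theta-\eta}\mathrm{OPT})$ and $O(\mathrm{OPT}^{2/(2+\theta)+\eta})$ are then $o(d^{-2})$.
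- For KL, $\mathrm{OPT}\le(1+o(1))\rho/((1-\kappa)d^2\ln d)$. Either improved guarantee gives risk at most $(1-\eta+O(\kappa)+o(1))d^{-2}$.
- For total variation, $\mathrm{OPT}\le(\rho+1/K)d^{-2}$, which gives the same conclusion.

*Part 3.* Use the same $t$ and $\epsilon$. At radius $\rho+(1-\eta)\ln d$, Lemma 2.3 gives $\varphi(1/K)=o(1)$ for $\alpha>1$. For KL, it gives $\varphi(1/K)\le(1-\eta)/(1-\kappa)+o(1)$. In either case, the output has risk at most $(1-\eta/2+O(\kappa)+o(1))d^{-2}$. ∎

**Remark 4.7.** The KL threshold is also sharp for radii between a positive constant and $O(\log d)$. Indeed, $\varphi(e^{-\rho})=1$, and Lemma 2.3 gives $1/\varphi(e^{-\rho}/K)\ge(1-o(1))(1+\ln K/\rho)$. Part 1 then applies.

## 5 Conclusion

Without distributional assumptions, the approximability of a robust neuron is determined by how strongly the ambiguity set magnifies rare events. For Rényi and KL balls, polynomial running time costs $(1\pm o(1))\ln d$ in radius, even when the activation is unknown. It remains open whether improper learners can beat these thresholds. Wasserstein balls move the examples themselves, so their risk is not a function of the loss distribution, and they need a different analysis.

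# Supplementary Material

**Organization.** Appendix A discusses related work and the origins of the techniques. Appendix B proves Lemmas 2.2 and 2.3. Appendix C transfers the upper bounds to learning from samples.

## A Related Work

**Learning Noisy Neurons.** Under boundedness or moment conditions alone, guarantees of order $\sqrt{\mathrm{OPT}}$ are known without shift [FCG20, GGKS23]. Manurangsi and Reichman [MR18] proved that the ReLU square loss is NP-hard to approximate within $(Nd)^{1/(\log\log(Nd))^{O(1)}}$. Theorem 4.1 has a nearly linear gap. It also controls the label scale and the loss in the No case, both of which the robust thresholds require.

**Distributionally Robust Optimization.** The closest works are [LKDD24, CLKD26], which give constant factors under distributional assumptions. Duchi and Namkoong [DN21] quantified the statistical cost of larger divergence balls. Hu et al. [HNSS18] showed that for the zero-one loss, the robust risk is a monotone function of the ordinary risk. That function is $\varphi$. For the square loss the two objectives can have different minimizers, which is why our algorithm controls all residual levels at once.

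**Techniques.** A loss of order $d$ for counting violated constraints goes back to [KL93] and to the use of Helly's theorem in [AK98]. Lemma 3.3 combines threshold rounding [Hoc82] with the round-or-cut method [CFLP00]. Guessing order statistics at geometric ranks follows [CS19]. Lemma 2.2 is analogous to the classical formula for dilation norms in Orlicz spaces [Boy71].

On the hardness side, local distributions are Sherali–Adams solutions [SA90]. Repairing them by mixing with the uniform distribution follows [RS09]. The recursion adapts the gap amplification of [ABSS97], and the two kinds of examples adapt the ReLU gadgets of [MR18]. Recent PCP-free reductions for codes and lattices are related in spirit; see [BGR25, Gao26].

## B The Cost of Inflation

*Proof of Lemma 2.2.* First let $Z$ take finitely many values. Let $Z'=Z^{[K]}$ take the values $z_i$ with probabilities $p_i>0$. Let $B$ be an independent Bernoulli variable with mean $1/K$. Then $Z'B$ is stochastically dominated by $Z$, so $\mathcal R(Z'B)\le\mathcal R(Z)$.

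Let $h=(h_i)$ be an admissible density that is a function of $Z'$. The vector $p$ lies in the polytope
$$\Big\{\pi\ge0:\ \sum_i\pi_i=1,\ \ \sum_i\pi_ih_i=1,\ \ \sum_i\pi_if(h_i)\le\rho\Big\}.$$
Its vertices have at most three nonzero coordinates. We can therefore generate $Z'$ by drawing a random vertex $\pi$ and then an index from $\pi$. Conditionally on $\pi$, the density $h$ is admissible, so $\pi_ih_i\le\varphi(\pi_i)$. Hence
$$\sum_{i:\pi_i\ge\mu}\pi_ih_iz_i\le3\Lambda(K,\mu)\max_i\varphi(\pi_i/K)z_i.\tag{11}$$

For each $\pi$, let $i$ attain the maximum in (11). The event $\{Z'=z_i,\,B=1\}$ has conditional probability $\pi_i/K$. Choose a conditionally admissible density that gives it mass arbitrarily close to $\varphi(\pi_i/K)$. Together these form an admissible density, because both constraints are expectations. Thus
$$\mathbb E_\pi\max_i\varphi(\pi_i/K)z_i\le\mathcal R(Z'B)\le\mathcal R(Z).$$
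Averaging (11) with $\mu=0$ and taking the supremum over $h$ gives $\mathcal R(Z')\le3\Lambda(K,0)\mathcal R(Z)$. For general bounded $Z$, round down to a fine grid. Rounding commutes with inflation and changes $\mathcal R$ by at most the mesh.

For the second claim, all $p_i\ge1/N$, so $h_i\le N$. Also $z_i\le\max Z\le N\mathcal R(Z)$. With $\mu=N^{-4}$, the terms omitted from (11) total at most $3\mu N^2\mathcal R(Z)\le\mathcal R(Z)$. Since $\Lambda\ge1$, the claim follows. ∎

*Proof of Lemma 2.3.* Realize $Z$ as a nonincreasing function of a uniform variable $U\in[0,1]$. Then $Z^{[K]}$ is $Z$ conditioned on $U\le1/K$. A density $h$ for the conditional law becomes the density $Kh\mathbf 1\{U\le1/K\}$ for the original law. Direct substitution shows that its Rényi divergence increases by exactly $\ln K$. This proves part 1.

Now let $h$ be admissible at radius $\rho+\ln K$, and put $h'=1-c+ch$ for some $c\in(0,1]$. Then $\mathbb E[h'Z]\ge c\,\mathbb E[hZ]$. If $h'$ is always admissible at radius $\rho$, part 1 gives $\Gamma(K)\le1/c$. For $\alpha>1$, Minkowski's inequality permits
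$$c=\frac{e^{\theta\rho}-1}{e^{\theta\rho}K^\theta-1}.$$
For KL, convexity permits $c=\rho/(\rho+\ln K)$.

The bound on $\varphi$ in part 2 is Hölder's inequality. For KL, the Donsker–Varadhan inequality gives
$$s\varphi(t)\le\rho+\ln(1+te^s)\le\rho+te^s\qquad(s>0).$$
Choosing $e^s=a\rho/t$ completes part 3.

For total variation, the adversary can move mass $\rho$ to where $Z$ is nearly maximal. So $\mathcal R(Z)\ge\rho\operatorname{ess\,sup}Z\ge\rho\,\mathcal R(Z^{[K]})$. The remaining claims follow from the definitions. ∎

## C Concentration

Now let $p_0$ be any distribution with labels in $[0,1]$. Truncating an activation to $[0,1]$ preserves monotonicity and Lipschitzness and cannot increase a residual. So we assume that a known activation takes values in $[0,1]$. For an unknown activation, we truncate all members of the list, which preserves (6). If the covariates are unbounded, take $S=\infty$.

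**Theorem C.1.** Fix $\gamma\in(0,1]$, and let $t>0$ satisfy $\varphi(t)\le\epsilon$. From $N=\tilde O\big((d+1/\epsilon)\log(1/\delta)/t\big)$ independent examples, one can compute, within the time bound of Theorem 3.1, a hypothesis $\hat g$ such that with probability at least $1-\delta$,
$$R(\hat g)\le(1+O(\eta))\,\Gamma(4K(\gamma))\,\mathrm{OPT}+O\big((\gamma^2+\epsilon)/\eta\big).$$

*Proof.* Assume that $1/\epsilon$ is an integer, and write $K=K(\gamma)$. Define $\tilde r_g$ by rounding $g(x)$ down to a multiple of $\epsilon$, taking its distance to $y$, and rounding that distance up to a multiple of $\epsilon$. This differs from the residual by at most $2\epsilon$. Let $G_g(s)$ and $\hat G_g(s)$ be the population and empirical probabilities of $\{\tilde r_g>s\}$.

On $n\ge2$ points, linear functions induce $n^{O(d)}$ weak orderings. Given an ordering, the rounded predictions are determined by $1/\epsilon$ cut points. So the events $\{\tilde r_g>s\}$ have growth function $\Pi(n)\le n^{O(d+1/\epsilon)}$. Vapnik's relative deviation bound [AS93] implies that, with probability at least $1-\delta/2$,
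$$G_g(s)\le2\hat G_g(s)+\frac{4\ln(8\Pi(2N)/\delta)}{N}\le2\hat G_g(s)+\frac t2\qquad\text{for all }g,s.\tag{12}$$
Fix a $[0,1]$-valued $g^*\in\mathcal H$ with $R(g^*)\le\mathrm{OPT}+\epsilon/\Gamma(4K)$. Since $K\le4(d+1)$, Chernoff bounds at the $1/\epsilon$ relevant thresholds give, with probability at least $1-\delta/2$,
$$\hat G_{g^*}(s)\le2G_{g^*}(s)+t/(4K)\qquad\text{for all }s.\tag{13}$$

Build the list using this value of $\gamma$. For each member $g$, let $U_g\in[0,1]$ have tail $\min\{1,2\hat G_g(s)+t/2\}$ for $0\le s<1$. Output the member $\hat g$ that minimizes $\mathcal R(U_g^2)$, to accuracy $\epsilon$. By (12),
$$R(\hat g)^{1/2}\le\mathcal R(U_{\hat g}^2)^{1/2}+2\epsilon.$$

Let $g'$ be the member that Proposition 3.4 associates with $g^*$, and put $b=2\eta\bar r(g^*)+2\gamma+6\epsilon$. Then (6) gives $\hat G_{g'}((1+\eta)s+b)\le K\hat G_{g^*}(s)$. By (13), $U_{g'}$ is stochastically dominated by $(1+\eta)V+b$, where $V\in[0,1]$ has tail $\min\{1,4KG_{g^*}(s)+t\}$ on $[0,1)$.

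Setting $V$ to zero on its top $t$ fraction leaves a variable dominated by $\tilde r_{g^*}^{[4K]}$. Fact 2.1 therefore gives
$$\mathcal R(V^2)^{1/2}\le\mathcal R\big(\ell_{g^*}^{[4K]}\big)^{1/2}+2\epsilon+\varphi(t)^{1/2}.$$
Integrating (13) and using $t\le\epsilon$ gives $\bar r(g^*)\le2R(g^*)^{1/2}+O(\epsilon)$. Combining these bounds,
$$R(\hat g)^{1/2}\le(1+O(\eta))\big(\Gamma(4K)R(g^*)\big)^{1/2}+O(\gamma+\sqrt\epsilon).$$
Squaring finishes the proof. ∎

For Rényi order $\alpha>1$, one may take $t=e^{-\rho}\epsilon^{1/\theta}$, so the sample size is polynomial at a fixed radius. For KL, one may take $t=\rho e^{-2\rho/\epsilon}$, so it is polynomial for constant $\epsilon$ and $\rho=O(\log d)$. A dependence of this kind is unavoidable without assumptions. A point of mass $t$ with an unknown binary label is typically absent from $o(1/t)$ samples, and mispredicting it costs $\Omega(\varphi(t))$.
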